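# A Short Convergence Proof for RIS-Assisted Over-the-Air Federated Learning with Noisy Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract—** In over-the-air federated learning (OTA-FL), receiver noise and imperfect channel state information (CSI) distort both the broadcast model and the aggregated update. Mao and Yener gave a seven-term convergence bound for such a system, assisted by a reconfigurable intelligent surface (RIS), with a non-convex objective and user-dependent numbers of local steps. In this work, we give a short proof of that bound. We represent each user's local training by one randomly chosen step, and we control all perturbations of that step with one weighted Cauchy–Schwarz inequality. For estimation errors that have zero mean given the estimates, this recovers all seven terms and improves four of the constants. We also treat other models of the estimation error, and show that the noise variances in the bound must be read as total powers.

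**Index Terms—** Federated learning, over-the-air computation, reconfigurable intelligent surfaces, convergence analysis.

## I. Introduction

Federated learning (FL) [1] trains a shared model on data that stay with the users. In its over-the-air form [2], the users transmit at the same time and the channel adds their updates for the parameter server (PS). Reference [3] studies noise in the broadcast of the model, while [4] and [5] allow noise in both directions. A recent transceiver design for imperfect CSI is given in [6].

The work closest to ours combines channel inversion with adaptive numbers of local steps. Reference [7] analyzes this scheme under imperfect CSI, and [8] adds an RIS. Both assume an error-free downlink. Mao and Yener [9, Theorem 1] extend the analysis to a noisy downlink, and the result reappears in [10]. The argument outlined in [9] builds on the computation in the appendix of [7]. It expands nested sums over users and local steps, bounds the distance of each local iterate from the global model, and separately bounds the second moment of the global model.

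In this work, we replace the sum over local steps by a single random step. A round then becomes one step of biased stochastic gradient descent (SGD), whose sampling noise is exactly orthogonal to its direction. One three-term decomposition replaces the two separate estimates on the iterates. It also keeps track of a cross term that is omitted from the key inequality of [9] (see Sec. V).

Several ingredients are known. The descent inequality is the usual one for biased SGD, as in [11]. The separation of uplink misalignment from gradient drift and the use of the power criterion come from [7], [8]. Random indices are a familiar way to express an average of iterates, as in the output rule of [12]. We prove everything we use, apart from elementary inequalities.

The statement in [9] leaves some conventions implicit, and we fix them in Sec. II-B. In particular, we treat the channel estimates as given, since they occur as constants in the bound. One can instead fix the true channels and let the estimates be random. Under that second reading, we obtain the constants of [9] for small zero-mean errors and for circularly symmetric errors of any size. For the remaining error laws we obtain the bound only up to a factor of $17/12$.

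## II. System Model

### A. Federated Learning Model

A PS and $m$ users minimize
$$F(\mathbf w)=\sum_{i=1}^m\alpha_iF_i(\mathbf w),\qquad \mathbf w\in\mathbb R^d,$$
where $\alpha_i>0$ and $\sum_i\alpha_i=1$. The local losses $F_i$ may be different and non-convex. Let $\mathbf w_*$ be a minimizer of $F$ and let $\mathbf w_0$ be a fixed initial model. In round $t$, user $i$ takes $\tau_t^i\ge1$ steps
$$\mathbf w^i_{t,k+1}=\mathbf w^i_{t,k}-\eta\,\mathbf g^i_{t,k},\qquad \mathbf g^i_{t,k}=\nabla F_i(\mathbf w^i_{t,k},\xi^i_{t,k}),\qquad 0\le k<\tau_t^i, \tag{1}$$
each with a fresh sample $\xi^i_{t,k}$.

### B. RIS-Assisted Communication Model

The PS and user $i$ receive, respectively,
$$\mathbf y_t^u=\sum_i h_t^{u,i}\mathbf x_t^i+\mathbf z_t^u,\qquad \mathbf y_t^{d,i}=h_t^{d,i}\mathbf x_t^d+\mathbf z_t^{d,i}.$$
With RIS phase matrix $\boldsymbol\Theta_t$, the effective uplink gain is
$$h_t^{u,i}=h^{u,i}_{UB,t}+(\mathbf h^{u,i}_{UR,t})^H\boldsymbol\Theta_t\mathbf h^u_{RB,t},$$
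and the downlink gain has the same form. Each link $h$ has an estimate $\hat h=h+\Delta$. The same formulas applied to these estimates define the effective estimates $\hat h_t^{u,i},\hat h_t^{d,i}\neq0$. We use three conventions.

1) *Randomness.* The bound in [9] contains the downlink estimates, and power factors computed from the uplink estimates, as constants. Its proof takes channel estimation, channel noise and the learning parameters to be independent. Accordingly, we regard the estimates, phases, step counts and power factors as given. The errors $\Delta$, the noise vectors and the samples are mutually independent. The errors and noise have zero mean and finite variance. Since the effective gain is affine in each link separately,
$$\mathbb E\,h_t^{u,i}=\hat h_t^{u,i}. \tag{2}$$
The effective gains of different users may be dependent.

2) *Noise power.* The variances refer to whole vectors: $\mathbb E\|\mathbf z_t^u\|^2\le\sigma_{c,u}^2$ and $\mathbb E\|\mathbf z_t^{d,i}\|^2\le\sigma_{c,d}^2$. Per-coordinate variances must be multiplied by $d$. Without this factor the bound is false (see Sec. V).

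3) *Real models.* The gains are complex and the model is real, so each receiver keeps the real part of its rescaled signal.

## III. Joint Communication and Learning Design

We recall the algorithm of [9] in the form needed for the proof. Write
$$r_t^i=\operatorname{Re}\big(h_t^{u,i}/\hat h_t^{u,i}\big),\qquad s_t^i=\operatorname{Re}\big(h_t^{d,i}/\hat h_t^{d,i}\big).$$

### A. Downlink Transmission

The PS sends $\mathbf x_t^d=\beta_t^d\mathbf w_t$ with $\beta_t^d>0$. User $i$ divides what it receives by $\beta_t^d\hat h_t^{d,i}$ and starts from
$$\mathbf w^i_{t,0}=s_t^i\mathbf w_t+\tilde{\mathbf z}_t^{d,i},\qquad \mathbb E\|\tilde{\mathbf z}_t^{d,i}\|^2\le\nu_t^i\triangleq\frac{\sigma_{c,d}^2}{|\hat h_t^{d,i}|^2(\beta_t^d)^2}. \tag{3}$$

### B. Uplink Transmission

User $i$, whose power budget is $P_i$, sends $\mathbf x_t^i=\beta_t^i(\mathbf w^i_{t,\tau_t^i}-\mathbf w^i_{t,0})$. For a server factor $\beta_t^u>0$, the design prescribes
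$$\beta_t^i=\frac{\beta_t^u\alpha_i}{\tau_t^i\hat h_t^{u,i}},\qquad 3\eta^2|\beta_t^i|\tau_t^iG^2\le P_i, \tag{4}$$
with $G$ as in Assumption 3 below. The PS divides its signal by $\beta_t^u$ and adds it to the model. Hence
$$\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf u_t+\tilde{\mathbf z}_t^u,\qquad \mathbf u_t=\sum_i\frac{\alpha_ir_t^i}{\tau_t^i}\sum_{k<\tau_t^i}\mathbf g^i_{t,k}, \tag{5}$$
where $\mathbb E\|\tilde{\mathbf z}_t^u\|^2\le\sigma_{c,u}^2/(\beta_t^u)^2$.

### C. Phase Design

In [9], the phases are computed from the estimates by successive convex approximation. They enter the analysis only through the effective gains. The results below therefore apply to any phase rule based on the estimates for which (4) holds.

## IV. Convergence Analysis

We use the three assumptions of [9], for all $i$ and all $\mathbf w,\mathbf w'$.

**Assumption 1** (Smoothness). $\|\nabla F_i(\mathbf w)-\nabla F_i(\mathbf w')\|\le L\|\mathbf w-\mathbf w'\|$.

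**Assumption 2** (Sampling Noise). $\mathbb E\nabla F_i(\mathbf w,\xi)=\nabla F_i(\mathbf w)$ and $\mathbb E\|\nabla F_i(\mathbf w,\xi)-\nabla F_i(\mathbf w)\|^2\le\sigma^2$.

**Assumption 3** (Second Moment). $\mathbb E\|\nabla F_i(\mathbf w,\xi)\|^2\le G^2$.

By Jensen's inequality, $\|\nabla F_i(\mathbf w)\|\le G$. We abbreviate the channel moments as
$$\rho_t^i=\mathbb E\left|\frac{h_t^{u,i}}{\hat h_t^{u,i}}\right|^2,\qquad \delta_t^{u,i}=\mathbb E\left|1-\frac{h_t^{u,i}}{\hat h_t^{u,i}}\right|^2,\qquad \delta_t^{d,i}=\mathbb E\left|1-\frac{h_t^{d,i}}{\hat h_t^{d,i}}\right|^2.$$
They bound the second moments of $r_t^i$, $1-r_t^i$ and $1-s_t^i$, respectively. The index $t$ ranges over $0,\dots,T-1$.

**Theorem 1** (Convergence Rate, cf. [9, Theorem 1]). *In the setting of Secs. II and III, let Assumptions 1–3 hold and let $0<\eta\le1/L$. Then*
$$
\begin{aligned}
\min_t\mathbb E\|\nabla F(\mathbf w_t)\|^2\le{}&
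\underbrace{\frac{2(F(\mathbf w_0)-F(\mathbf w_*))}{T\eta}}_{\text{optimization}}
+\underbrace{\frac{L\sigma_{c,u}^2}{\eta\bar\beta^2}}_{\text{uplink noise}}
+\underbrace{\frac{2mL^2}{9\eta^2G^2}\sum_i\frac{\alpha_i^2P_i^2}{\beta_i^2}}_{\text{local update}}\\
&+\underbrace{\frac{L\eta\sigma^2}{T}\sum_{t,i}\alpha_i^2\rho_t^i}_{\text{statistical}}
+\underbrace{\frac{2mG^2}{T}\sum_{t,i}\alpha_i^2\delta_t^{u,i}}_{\text{uplink estimation}}\\
&+\underbrace{\frac{2mL^2}{T}\sum_{t,i}\alpha_i^2\delta_t^{d,i}V(t)}_{\text{downlink estimation}}
+\underbrace{\frac{2mL^2}{T}\sum_{t,i}\alpha_i^2\nu_t^i}_{\text{downlink noise}},
\end{aligned}\tag{6}
$$
*where $\beta_i^{-2}=\frac1T\sum_t|\beta_t^i|^{-2}$, $\ \bar\beta^{-2}=\frac1T\sum_t(\beta_t^u)^{-2}$, and*
$$V(t)=2\|\mathbf w_0\|^2+N_t+2U_t,\qquad N_t=\sum_{l<t}\frac{\sigma_{c,u}^2}{(\beta_l^u)^2},\qquad U_t=tmG^2\eta^2\sum_{l<t}\sum_i\alpha_i^2\rho_l^i .$$

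In [9], the channel ratios inside $V(t)$ are printed without an expectation. We average them, since the left side of (6) is deterministic.

*Proof.* Fix a round $t$, and drop its index from $r_t^i$, $s_t^i$ and $\tau_t^i$.

*Step 1: One random local step.* Draw $K_i$ uniformly from $\{0,\dots,\tau^i-1\}$, independently of everything else. Put
$$\mathbf p_i=\nabla F_i(\mathbf w^i_{t,K_i}),\qquad \mathbf v=\sum_i\alpha_ir^i\mathbf p_i,\qquad \mathbf n=\sum_i\alpha_ir^i(\mathbf g^i_{t,K_i}-\mathbf p_i).$$
By (5), $\mathbf u_t$ is the average of $\mathbf v+\mathbf n$ over the indices $K_i$.

Condition on the earlier rounds, the current gains and downlink noise, the indices, and the samples that each user $i$ draws before step $K_i$. This fixes $\mathbf w_t$ and $\mathbf v$, and leaves the $m$ summands of $\mathbf n$ independent with zero mean. By Jensen's inequality and Assumption 2,
$$\mathbb E\langle\nabla F(\mathbf w_t),\mathbf u_t\rangle=\mathbb E\langle\nabla F(\mathbf w_t),\mathbf v\rangle,\qquad \mathbb E\|\mathbf u_t\|^2\le\mathbb E\|\mathbf v\|^2+\sigma^2\sum_i\alpha_i^2\rho_t^i .$$
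The noise $\tilde{\mathbf z}_t^u$ has zero mean and is independent of $(\mathbf w_t,\mathbf u_t)$. Smoothness and $L\eta\le1$ therefore give
$$
\begin{aligned}
\frac2\eta\,\mathbb E[F(\mathbf w_{t+1})-F(\mathbf w_t)]
&\le-2\,\mathbb E\langle\nabla F(\mathbf w_t),\mathbf v\rangle+\mathbb E\|\mathbf v\|^2+S_t\\
&=-\mathbb E\|\nabla F(\mathbf w_t)\|^2+\mathbb E\|\mathbf v-\nabla F(\mathbf w_t)\|^2+S_t,
\end{aligned}\tag{7}
$$
where $S_t=\dfrac{L\sigma_{c,u}^2}{\eta(\beta_t^u)^2}+L\eta\sigma^2\sum_i\alpha_i^2\rho_t^i$.

*Step 2: The uplink gain.* Let $\mathbf q_i=\nabla F_i(\mathbf w_t)$, so that
$$\|\mathbf v-\nabla F(\mathbf w_t)\|^2\le m\sum_i\alpha_i^2\|r^i\mathbf p_i-\mathbf q_i\|^2.$$
Write $r^i\mathbf p_i-\mathbf q_i=(r^i-1)\mathbf p_i+(\mathbf p_i-\mathbf q_i)$. Since $r^i$ is independent of $(\mathbf p_i,\mathbf q_i)$,
$$\mathbb E\|r^i\mathbf p_i-\mathbf q_i\|^2\le G^2\delta_t^{u,i}+\mathbb E\|\mathbf p_i-\mathbf q_i\|^2+2\,\mathbb E[1-r^i]\;\mathbb E\langle\mathbf p_i,\mathbf q_i-\mathbf p_i\rangle. \tag{8}$$
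The last term is zero by (2).

*Step 3: The displacement of the chosen step.* By (1), (3) and (5),
$$\mathbf w^i_{t,K_i}-\mathbf w_t=\underbrace{(s^i-1)\Big(\mathbf w_0+\sum_{l<t}\tilde{\mathbf z}_l^u\Big)+\tilde{\mathbf z}_t^{d,i}}_{\mathbf X}-\underbrace{(s^i-1)\,\eta\sum_{l<t}\mathbf u_l}_{\mathbf Y}-\underbrace{\eta\sum_{k<K_i}\mathbf g^i_{t,k}}_{\mathbf Z}.$$
The gain $s^i$ is independent of the earlier rounds, and the noise vectors in $\mathbf X$ are independent with zero mean given $s^i$. Cauchy–Schwarz applied to (5) gives $\mathbb E\|\mathbf u_l\|^2\le mG^2\sum_j\alpha_j^2\rho_l^j$. Also, $\mathbb EK_i^2\le(\tau^i)^2/3$. Hence
$$\mathbb E\|\mathbf X\|^2\le\delta_t^{d,i}(\|\mathbf w_0\|^2+N_t)+\nu_t^i,\qquad \mathbb E\|\mathbf Y\|^2\le\delta_t^{d,i}U_t,\qquad \mathbb E\|\mathbf Z\|^2\le\tfrac13(\eta G\tau^i)^2 .$$
Whatever the correlations among these three vectors,
$$\|\mathbf X-\mathbf Y-\mathbf Z\|^2\le\left(\tfrac12+\tfrac14+\tfrac16\right)\left(2\|\mathbf X\|^2+4\|\mathbf Y\|^2+6\|\mathbf Z\|^2\right).$$
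By Assumption 1, we conclude that
$$\mathbb E\|\mathbf p_i-\mathbf q_i\|^2\le\tfrac{11}{12}B_t^i,\qquad B_t^i\triangleq2L^2\left(\delta_t^{d,i}V(t)+\nu_t^i+(\eta G\tau^i)^2\right). \tag{9}$$

Combining (7)–(9) yields
$$\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\frac2\eta\,\mathbb E[F(\mathbf w_t)-F(\mathbf w_{t+1})]+S_t+m\sum_i\alpha_i^2\left(G^2\delta_t^{u,i}+\tfrac{11}{12}B_t^i\right). \tag{10}$$
The last parenthesis is at most $2G^2\delta_t^{u,i}+B_t^i$, and (4) gives $\eta G\tau^i\le P_i/(3\eta G|\beta_t^i|)$. Averaging over $t$ and using $F(\mathbf w_T)\ge F(\mathbf w_*)$ proves (6). ∎

Inequality (10) is slightly stronger than Theorem 1. It halves the uplink estimation term, and it multiplies the local update term and both downlink terms by $11/12$.

The random index is what makes the orthogonality in Step 1 exact. A sample affects all later local iterates, so the sampling noise summed over a round need not be orthogonal to the summed gradients. With one step per user, this correlation does not arise.

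The mean of the estimation error was used only to remove the last term of (8). We can therefore also treat the reading suggested by [9, Corollary 1], in which the estimates fluctuate around fixed channels.

**Corollary 1.** *Let the true gains (nonzero), $\tau_t^i$, $\beta_t^u$ and $\beta_t^d$ be given, and let the estimates be random and satisfy (4). Assume that the $2T$ vectors $(\hat h_t^{u,i})_i$ and $(\hat h_t^{d,i})_i$ are independent of one another and of the noise and samples. Keep the other hypotheses of Theorem 1, except for the zero-mean condition on the estimation errors. Put $\varepsilon_t^i=\hat h_t^{u,i}/h_t^{u,i}-1$, and let $\mathcal R$ be the expectation of the right side of (6). Then $\min_t\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\mathcal R$ if each $\varepsilon_t^i$ satisfies one of the following:*

*(a) $\mathbb E\varepsilon_t^i=0$ and $\mathbb E|\varepsilon_t^i|^2\le1/11$;*

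*(b) $\varepsilon_t^i$ is circularly symmetric.*

*For arbitrary errors, including deterministic ones, $\min_t\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\frac{17}{12}\mathcal R$.*

*Proof.* We may assume $\mathcal R<\infty$. Inequalities (7)–(9) still hold, with $\nu_t^i$ replaced by its mean. Drop the indices and set
$$A^2=G^2\delta^u,\qquad D^2=\mathbb E\|\mathbf p-\mathbf q\|^2\le\tfrac{11}{12}B,\qquad e=1-\frac{h^u}{\hat h^u}=\frac{\varepsilon}{1+\varepsilon}.$$
The right side of (8) is $A^2+D^2+C$, where $C=2\operatorname{Re}(\mathbb Ee)\,\mathbb E\langle\mathbf p,\mathbf q-\mathbf p\rangle$. For the first claim, it suffices to bound this by $2A^2+B$, which follows from $C\le A^2+D^2/11$.

In case (a), the identity $e=\varepsilon-\varepsilon e$ gives $|\mathbb Ee|^2\le\delta^u/11$. Thus $C\le2AD/\sqrt{11}\le A^2+D^2/11$.

In case (b), finiteness of $\delta^u$ forces $|\varepsilon|\ne1$ almost surely. Averaging a geometric series over the phase shows that $\mathbb E[e\mid|\varepsilon|]$ is $0$ when $|\varepsilon|<1$ and $1$ when $|\varepsilon|>1$. This conditional mean equals its own square, so $0\le\mathbb Ee\le\delta^u$. Since $\langle\mathbf p,\mathbf q-\mathbf p\rangle\le\|\mathbf q\|^2/4\le G^2/4$, we get $C\le A^2/2$.

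For arbitrary errors, $C\le2AD$, and Cauchy–Schwarz gives $(A+D)^2\le(\frac12+\frac{11}{12})(2A^2+B)$. ∎

Case (a) covers zero-mean errors that are small relative to the channel, which is the regime considered in [9, Corollary 1].

## V. Numerical Examples

We give two explicit examples. Both use one user, exact gradients, perfect CSI, unit gains, unit power factors and $L=G=1$.

*Noise normalization.* Let $F(\mathbf w)=\sqrt{1+\|\mathbf w\|^2}$, $\|\mathbf w_0\|=1$, $\eta=0.1$, $T=100$, $\tau_t^1=1$ and $P_1=0.03$. Take a noiseless downlink and uplink noise $\mathcal N(\mathbf 0,0.01\,\mathbf I_d)$. With the per-coordinate value $\sigma_{c,u}^2=0.01$, the right side of (6) would be
$$\frac{\sqrt2-1}{5}+0.1+0.02<0.21$$
for every $d$. However, $\|\nabla F(\mathbf w_0)\|^2=1/2$. For $t\ge1$, project the latest noise vector onto a hyperplane orthogonal to $\mathbf w_{t-1}-\eta\mathbf u_{t-1}$. This shows that $\|\mathbf w_t\|^2$ stochastically dominates $0.01\chi^2_{d-1}$, so $\mathbb E\|\nabla F(\mathbf w_t)\|^2\to1$ as $d\to\infty$. The left side of (6) is therefore $1/2$ for large $d$, and the per-coordinate reading fails.

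*The omitted cross term.* In our notation, the key step [9, eq. (20)] reads
$$\mathbb E\|\mathbf w^i_{t,k}-\mathbf w_t\|^2\le\delta_t^{d,i}\,\mathbb E\|\mathbf w_t\|^2+\nu_t^i+\eta^2k^2G^2 .$$
Take $d=1$, $F(w)=\cos w$, $w_0=0$, downlink noise $z\sim\mathcal N(0,1)$, $t=0$ and $k=1$. The right side is $1+\eta^2$. The left side is
$$\mathbb E(z+\eta\sin z)^2\ge1+2\eta\exp(-1/2),$$
which is larger for every $0<\eta\le1$. The local drift is thus correlated with the downlink noise. The weights in Step 3 absorb this correlation without enlarging the constants in (6).

## VI. Conclusion

We have given a short proof of the convergence bound of Mao and Yener, based on one random local step per user and one weighted Cauchy–Schwarz inequality. With zero-mean errors given the estimates, and noise measured by total power, the proof yields all seven terms with the same or smaller constants. When the true channels are fixed instead, the original constants hold for small zero-mean errors and for circularly symmetric errors. We have not determined whether the factor $17/12$ for arbitrary errors can be removed.
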